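# The Size of Persistency of Excitation Conditions for Linear Parameter-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' Fundamental Lemma certifies an experiment before it is run. For $n$ states, $n_u$ inputs and horizon $L$, it uses a rank condition with $n_u(L+n)$ rows on input windows of length $L+n$. We ask how many rows such a condition needs for Linear Parameter-Varying (LPV) systems with shifted-affine dependence, $n_y$ outputs and $n_p$ scheduling variables. The rows may be arbitrary analytic functions of the input and scheduling samples in a window. For windows of length $L+n$, with $L$ one more than the lag, we determine the minimum within a factor $n_y+2$. It is of order $n(n_p+1)^{2n+2}$ for single-input single-output systems, and at least factorial in $n$ when the state is measured. These lower bounds persist for longer horizons, and for conditions that serve only an arbitrarily small open set of systems. For windows of any length, rows of bounded degree in the input must be exponentially many in $n_y$. Finally, when $n_u$ and $n_p$ may grow, deciding whether an experiment works for all reachable systems is coNP-hard, already for $n=L=1$.

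## I. Introduction

The Fundamental Lemma [1] states that one trajectory of a controllable *Linear Time-Invariant* (LTI) system spans all trajectories of length $L$, provided the input is *Persistently Exciting* (PE) of order $L+n$. This hypothesis is a small rank condition that does not involve the output. It also characterises the inputs that work for every controllable system [5].

Verhoek, Tóth, Haesaert and Koch [2] formulated an LPV version of the lemma, again with excitation of order $L+n$. Their PE notion refers to the output and to the kernel representation of the system. For shifted-affine dependence, [3] proposed ordinary PE of $\mathrm{col}(u,p\otimes u)$, and [4] later gave a necessary and sufficient rank test on the recorded input-scheduling-output data. Related conditions and regressors for switched, bilinear and LPV state-space systems [6]–[8] involve exponentially many words or Kronecker products. Those are the sizes of particular constructions. They leave open whether better features, for instance the meromorphic functions allowed in [2], give a small condition on $(u,p)$ alone.

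We show that, at order $L+n$, they do not. Let $\ell$ be the lag, let $n=\ell n_y$, and put

$$
K:=n_u\Big(1+\frac{n_p}{n_y+1}\Big)\Pi,\qquad
\Pi:=\prod_{s=1}^{n+\ell+1}\binom{n_p+\min(s,n_y)}{n_p}.
$$

Our main result, Theorem 1, is that for $L>\ell$ every sufficient analytic rank condition on windows of length $L+n$ has at least $\ell K$ rows. For $L=\ell+1$, elimination of the output gives a monomial condition with at most $(n_y+2)\ell K$ rows. Thus neither nonlinear features nor approximate knowledge of the system can save more than a factor $n_y+2$. Theorem 2 treats other window lengths. Theorem 3 shows that the characterisation in [5] has no polynomial-time LPV counterpart unless P = NP.

The proof of Theorem 1 shows that a sufficient condition must contain multiples of many limits of resultants. To count these, we borrow two ideas. The first is the staircase property of generalised Wronskians [9], [10]. The second is the degeneration of a resultant to an extreme monomial [11].

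Section II states the problem and Section III collects the algebraic tools. Section IV proves the bounds. Section V treats special cases, including the hardness result and the example of [2], and Section VI concludes.

*Notation:* We abbreviate $m:=n_y$ and $d:=n_p$. Intervals of time consist of integers, and $u_i(t)$ is component $i$ of $u(t)$. The block Hankel matrix of depth $L$ is $\mathcal H_L(\cdot)$. Analytic means real analytic.

## II. Problem statement

Fix $\ell,n_u,m,d,L\ge1$ and a nonempty connected open set $\mathbb P\subseteq\mathbb R^d$. A *plant* is an equation

$$
y(k+\ell)+\sum_{i=0}^{\ell-1}a_i(p(k+i))\,y(k+i)=\sum_{i=0}^{\ell-1}b_i(p(k+i))\,u(k+i),\tag{1}
$$

where $p(k)\in\mathbb P$ and $a_i,b_i$ are affine matrix functions. This is the class of [2, Sec. V]. We identify a plant with its vector of coefficients.

A plant has the realisation of order $n=\ell m$ given by $y=x_1$, $x_{\ell+1}:=0$ and

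$$
x_j(k+1)=x_{j+1}(k)-a_{\ell-j}(p(k))x_1(k)+b_{\ell-j}(p(k))u(k),\qquad 1\le j\le\ell .
$$

We call the plant *reachable* if the $n$-step reachability matrix has rank $n$ for some scheduling sequence. This is structural reachability as in [2], and it holds on a dense open set of plants. For given $(u,p)$, the map from $x(0)$ to $y(0),\dots,y(\ell-1)$ is bijective. Hence every finite solution of a reachable plant extends to a solution on $\mathbb Z$ that is at rest in the far past.

**Definition 1 (Informativity).** Let $\hat w(k):=\mathrm{col}(1,p(k))\otimes\mathrm{col}(u(k),y(k))$. A solution on $[0,T-1]$ is *informative* if the column span of $\mathcal H_L(\hat w)$ contains the stacked signal $\hat w$ of every solution of length $L$. A sequence $(u,p)$ is *universal* for a set $\Theta$ of plants if it gives informative data for every reachable plant in $\Theta$ and every initial state.

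Informativity says that the data equation of [2, Sec. V-A] reproduces every trajectory of length $L$.

**Definition 2 (Test).** A *test* of *order* $N$ and *size* $M\ge1$ is an analytic map $\varphi:\Omega\to\mathbb R^M$, where $\Omega:=(\mathbb R^{n_u}\times\mathbb P)^N$, with linearly independent components. Let $z_k$ be the window of $(u,p)$ on $[k,k+N-1]$. The sequence *passes* if

$$
\operatorname{rank}\,[\,\varphi(z_0)\ \cdots\ \varphi(z_{T-N})\,]=M .
$$

The test is *valid on* $\Theta$ if every sequence that passes is universal for $\Theta$.

Linear independence only excludes tests that nothing passes. Passing requires $T\ge M+N-1$, so a lower bound on $M$ also bounds the length of the experiment. Meromorphic features $g/h$ are covered if the columns with $h=0$ are discarded, because that test is equivalent to the analytic test $hg$. Throughout, $V$ denotes the span of the components of $\varphi$.

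*Problem statement:* Given a nonempty open set $\Theta$ of plants, how small can a test that is valid on $\Theta$ be?

## III. Relations, resultants and initial monomials

### A. Relations and resultants

A *relation* is a scalar equation with affine coefficients,

$$
\sum_{j=0}^{L-1}c_j(p(k+j))\,y(k+j)=\sum_{j=0}^{L-1}e_j(p(k+j))\,u(k+j).\tag{2}
$$

It is *proper* if some solution of (1) violates it. By linear duality, data are uninformative if and only if they satisfy some proper relation at all shifts. A relation with $e_{L-1}\ne0$ is proper, because the last input of a window affects no output in that window.

Let $\theta$ collect the coefficients of (1) and (2), and let $N=L+n$. The interval $[0,N-1]$ carries $N-\ell$ shifts of (1) and $n+1$ shifts of (2). These are $mN+1$ scalar equations for $mN$ output samples, which we write as

$$
Y_\theta(p)\,\mathrm{vec}(y)=U_\theta(z).\tag{3}
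$$

The *resultant* $Q_\theta:=\det[\,Y_\theta\ U_\theta\,]$ is linear in $u$. Let $\Lambda_\theta(p)$ be its coefficient of $u_1(N-1)$.

That input occurs only in the last shift of (2). Once this row is removed, $y(N-1)$ occurs only in the last shift of (1). Therefore

$$
\Lambda_\theta=\pm\,e_{L-1,1}(p(N-1))\,\det Y_\theta^\circ,\tag{4}
$$

where $Y^\circ_\theta$ is the square matrix of the equations carried by $[0,N-2]$.

### B. Spaces of analytic functions

**Lemma 1 (Polynomial reduction).** *A test that is valid on $\Theta$ can be replaced by a valid test of the same order and size that is polynomial in $u$.*

*Proof.* Choose a basis $\varphi_i$ of $V$ adapted to the filtration by order of vanishing along $u=0$. Then $\lambda^{-j_i}\varphi_i(\lambda u,p)\to\psi_i(u,p)$ as $\lambda\to0$, where the $\psi_i$ are linearly independent, polynomial in $u$ and analytic in $p$. If $(u,p)$ passes $\psi$, then $(\lambda u,p)$ passes $\varphi$ for small $\lambda\neq0$. Scaling $(u,y)$ does not affect informativity. ∎

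Fix linear coordinates and the graded lexicographic order $\prec$. The *initial monomial* $\mathrm{in}(f)$ at a point $z^*$ is the smallest monomial in the Taylor series of $f$ in $z-z^*$. It is multiplicative. By Gaussian elimination, a $k$-dimensional space has exactly $k$ initial monomials. The next fact is known, cf. [9], [10], and we include its proof.

**Lemma 2 (Staircase).** *Let $W$ be a finite-dimensional space of analytic functions on a connected open set. For $z^*$ in a dense open subset, the set $\Gamma$ of initial monomials of $W$ is closed under taking divisors.*

*Proof.* Let the vector $\psi$ list a basis of $W$. Let $G$ be the set of $\alpha$ for which $\partial^\alpha\psi$ is not a combination of the $\partial^\beta\psi$, $\beta\prec\alpha$, with meromorphic coefficients. At any point the derivatives of $\psi$ span $\mathbb R^{\dim W}$, so $|G|=\dim W$. For $\alpha\notin G$ we have

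$$
\partial^\alpha\psi=\sum_{\beta\in G,\ \beta\prec\alpha}r_\beta\,\partial^\beta\psi .
$$

Differentiating this identity shows that the complement of $G$ is closed under increasing an exponent.

At a point where $\det[\partial^\beta\psi]_{\beta\in G}\neq0$, all $r_\beta$ are analytic by Cramer's rule. The identity then prevents $\alpha\notin G$ from being an initial exponent. Hence $\Gamma$ has exponent set $G$. ∎

## IV. Main results

From now on $\Theta$ is a nonempty open set of plants. In Subsections A–C we take $N=L+n$.

### A. Elimination of the output

**Lemma 3 (Elimination).** *If data from a reachable plant are uninformative, then all their windows $z_k$ are zeros of one nonzero polynomial $Q$ with the following properties.*

1. *$Q$ is linear in $u$. Up to sign it is, for some $\theta$, one of $2^n$ specified minors of $[\,Y_\theta\ U_\theta\,]$.*
2. *The coefficient of $u_i(t)$ has degree at most $\min(m,N-s)$ in $p(s)$ for $s\ne t$, and at most $\min(m+1,N-t)$ in $p(t)$.*

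*Proof.* Take a proper relation satisfied by the data, and let $r(k)$ be the difference of the two sides of (2). Solve (1) in terms of $u$ and $\xi:=\mathrm{col}(y(0),\dots,y(\ell-1))\in\mathbb R^n$. This gives

$$
r(k)=\sigma_k(p)\xi+\tau_k(p)\,\mathrm{vec}(u),\qquad 0\le k\le n .
$$

These linear forms in $(\xi,u)$ are independent over the rational functions of $p$. Indeed, along solutions that start at rest, $r(0)$ is a linear form in the inputs with polynomial coefficients. It is nonzero because the relation is proper and the plant is reachable. If $u(t_0)$ is the latest input occurring in $r(0)$, then $u(t_0+k)$ is the latest in $r(k)$. This rules out a dependence.

Let $J\le n$ be minimal such that $\sigma_0,\dots,\sigma_J$ are dependent. Choose $J$ columns on which $\sigma_0,\dots,\sigma_{J-1}$ are independent. Let $Q$ be the determinant formed, in rows $0,\dots,J$, by these columns and the column $\tau_k\mathrm{vec}(u)$. The cofactors $g_k$ of the last column satisfy $g_J\ne0$ and $\sum g_k\sigma_k=0$. Thus $Q=\sum g_kr(k)$ is a nonzero polynomial that vanishes on all data windows.

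In $Y_\theta$, the plant rows and the columns of $y(\ell),\dots,y(N-1)$ form a unit triangular block. By the Schur complement formula, $\pm Q$ is a minor of $[\,Y_\theta\ U_\theta\,]$, determined by the chosen subset of the $n$ columns of $\xi$. Only $m$ columns of $Y_\theta$ depend on $p(s)$, each affinely, and the coefficient of $u(t)$ in $U_\theta$ is affine in $p(t)$. This gives the degree bounds $m$ and $m+1$.

Finally, each $r(k)$ is affine in $p(s)$, because $p(s)$ multiplies only $u(s)$ and $y(s)$, which do not depend on it. It involves $p(s)$ only if $k+L-1\ge s$, which holds for at most $N-s$ rows. ∎

Consequently, a basis of any finite-dimensional space of polynomials that contains all these $Q$ is a test valid on all plants.

### B. What every valid test contains

Validity constrains the test only along single trajectories of plants in $\Theta$. The next lemma extends this to whole hypersurfaces and to all plants.

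**Lemma 4 (Continuation).** *Let $\varphi$ be a test of order $L+n$ that is valid on $\Theta$ and polynomial in $u$. For every $\theta$, some nonzero $f\in V$ vanishes on $\{z\in\Omega: Q_\theta(z)=0,\ \Lambda_\theta(z)\ne0\}$.*

*Proof.* *Step 1: sequences that fail.* Let the plant of $\theta$ be reachable and in $\Theta$. Suppose that every window of $(u,p)$ satisfies $Q_\theta=0$ and $\Lambda_\theta\neq0$. Then (3) has a unique solution on each window. By (4), $Y^\circ_\theta$ is invertible, so the solutions on consecutive windows agree on their overlap. They combine into an output satisfying (1) and (2). The relation is proper by (4), so $(u,p)$ fails the test.

Such a sequence is a rational function of $\theta$ and of the free data $v$. These consist of $p$, the inputs other than $u_1$, and $u_1(0),\dots,u_1(N-2)$.

*Step 2: distant windows are independent.* Let $\zeta_1,\dots,\zeta_M$ be the windows starting at the times $(j-1)(2N-1)$. Let $\zeta_j^-$ be $\zeta_j$ without its last sample of $u_1$. We claim that

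$$
v\longmapsto(\zeta_1^-,\dots,\zeta_M^-)\tag{5}
$$

has surjective derivative for a dense set of $(\theta,v)$. By rationality one such point is enough, and $p$ may take any real values there.

Take the plant $y_1(k+\ell)=u_1(k)$, $y_{r+1}(k+\ell)=y_r(k)$, and the relation $y_m(k)=p_1(k+L-1)u_1(k+L-1)$. The samples $y_m(0),\dots,y_m(n-1)$ are the entries of $\xi$, so $Y_\theta^\circ$ is invertible. Since $y_m(k+n)=u_1(k)$, the recursion $Q_\theta=0$ reads

$$
u_1(t)=u_1(t-N+1)/p_1(t).
$$

Between two chosen windows lie $N-1$ time steps. The values of $p_1$ there can steer the first $N-1$ samples of $u_1$ in the next window to arbitrary nonzero values. So the image of (5) contains all tuples with nonzero entries, and Sard's theorem proves the claim.

*Step 3: analytic continuation.* Recover $\zeta_j$ from $(\theta,\zeta_j^-)$ by solving $Q_\theta=0$. By Steps 1 and 2,

$$
\det[\,\varphi(\zeta_1)\ \cdots\ \varphi(\zeta_M)\,]=0
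$$

on a nonempty open set of tuples $(\theta,\zeta_1^-,\dots,\zeta_M^-)$. After multiplication by a power of $\prod_j\Lambda_\theta(\zeta_j)$, this determinant is analytic on the connected set of all such tuples. It therefore vanishes identically. For any $\theta$, the vectors $\varphi(z)$ with $Q_\theta(z)=0\neq\Lambda_\theta(z)$ thus fail to span $\mathbb R^M$. ∎

Let $q$ be a product of nonconstant, pairwise non-proportional affine functions of $z$. Call $q$ *attainable* if there is a family $\theta_\varepsilon$ such that, as $\varepsilon\downarrow0$:

- nonzero scalar multiples of $Q_{\theta_\varepsilon}$ converge to $q$;
- nonzero scalar multiples of $\Lambda_{\theta_\varepsilon}$ converge to a polynomial $\Lambda_0$ that no factor of $q$ divides.

**Corollary 1 (Divisibility).** *Let $\varphi$ be as in Lemma 4, and let $z^*$ and $\Gamma$ be as in Lemma 2 for $V$. Let $g$ be a product of nonconstant affine functions that is, factor by factor, a limit of attainable products. Then $\mathrm{in}(g)\in\Gamma$.*

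*Proof.* First let $q$ be attainable. Normalise the functions $f_\varepsilon\in V$ of Lemma 4 and pass to a nonzero subsequential limit $f$. Let $z\in\Omega$ be a point where exactly one factor of $q$ vanishes and $\Lambda_0(z)\neq0$. Since $q$ changes sign at $z$, there are zeros $z_\varepsilon\to z$ of $Q_{\theta_\varepsilon}$, and $\Lambda_{\theta_\varepsilon}(z_\varepsilon)\ne0$ for small $\varepsilon$. Hence $f(z)=0$. Such points are dense in $\{q=0\}\cap\Omega$, so $f$ vanishes on this set.

Now let $q_\nu\to g$, with corresponding normalised functions $f_\nu\to f\neq0$. Discard the factors whose limits do not vanish at $z^*$. Extend $V$ holomorphically to a complex ball around $z^*$. For large $\nu$, the function $f_\nu$ vanishes on a real open piece of each hyperplane of $q_\nu$, and hence on the complex hyperplane within the ball. So $f_\nu/q_\nu$ is holomorphic on the ball.

Choose a direction $\eta$ in which no factor of $g$ is constant, and a small $\varrho>0$. Then $|q_\nu(z+\lambda\eta)|$ is bounded away from zero for $|\lambda|=\varrho$, $z$ near $z^*$ and large $\nu$. By the maximum principle, the quotients $f_\nu/q_\nu$ are uniformly bounded near $z^*$. Montel's theorem shows that $g$ divides $f$ there. Thus $\mathrm{in}(g)$ divides $\mathrm{in}(f)\in\Gamma$. ∎

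### C. The minimal size at order $L+n$

Put $N_0:=n+\ell+1$ and $\delta_t:=\min(m,N_0-t)$ for $0\le t<N_0$. Then $\Pi=\prod_t\binom{d+\delta_t}{d}$.

**Lemma 5 (Split resultants).** *Let $L>\ell$. Let all functions denoted by $h$ below be nonconstant affine functions on $\mathbb R^d$, pairwise non-proportional. The following products are attainable.*

*(a) The product*

$$
\beta\prod_{t=0}^{N_0-1}\prod_{i=1}^{\delta_t}h_{t,i}(p(t)),
$$

*where $\beta$ is either a nonzero linear form in $u(0),\dots,u(\ell-1)$, or $h(p(t))$ times a nonzero linear form in $u(t)$ for one $t<\ell$.*

*(b) The product $u_1(L-1)\prod_{i=1}^nh_i(p(i+j_i-1))$, for any $1\le j_1<\dots<j_n\le L$.*

*Proof of (a).* We may give $y(k+\ell)$ in (1) any constant invertible coefficient $a_\ell$. Normalising it multiplies $Q_\theta$ and $\Lambda_\theta$ by a nonzero constant.

Let the right-hand side of the first scalar plant equation be $\beta$, shifted by $k$, and let those of the other plant equations be zero. Let the right-hand side of (2) be $u_1(k+L-1)$, and set $c_j=0$ for $j>\ell$. The outputs after time $N_0-1$ now occur only in the plant equations with $k>n$. These rows and columns contribute a power of $\det a_\ell$, and we remove them.

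Label the remaining rows by $(k,r)$, with $0\le k\le n$ and $0\le r\le m$. Here $k$ is the shift, the values $r<m$ give the plant equations, and $r=m$ gives the relation. Number the $mN_0=(n+1)(m+1)-1$ output columns chronologically from $0$. Row $(k,r)$ has the entry $R_{r,j}$ in column $mk+j$, evaluated at the time of that column, where

$$
R=\begin{bmatrix}a_0&\cdots&a_\ell\\ c_0&\cdots&c_\ell\end{bmatrix},\qquad 0\le j<n+m .
$$

With $C:=m(n+1)$, choose

$$
R_{r,j}=\varepsilon^{(j-r/2+C)^2}g_{r,j}.
$$

The $g_{r,j}$ are affine functions, with $g_{r,j}=1$ in the block $a_\ell$, that is, for $r<m$ and $j\ge n$. By the strict rearrangement inequality, the diagonal term dominates $\det a_\ell$. So $a_\ell$ is invertible for small $\varepsilon$.

*The dominant term.* The numbers $o_{k,r}:=mk+r/2$ are smaller than $C$ and increase strictly in the lexicographic order of the rows. The exponent of $\varepsilon$ in row $(k,r)$ and column $i$ is $(i+C-o_{k,r})^2$.

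A term of the determinant assigns one row to $U_\theta$ and matches the other rows with the output columns. Once the row for $U_\theta$ is fixed, the order-preserving matching uniquely minimises the total exponent, again by rearrangement. Among these matchings, the unique best one assigns the first row to $U_\theta$, because this maximises the value of $o$ matched with every column.

The dominant term therefore matches row $(k,r)\ne(0,0)$ with column $(m+1)k+r-1$. It uses the entry $R_{r,k+r-1}$, and these entries are *all different*.

*Its free factors.* The entry $R_{r,k+r-1}$ lies in $a_\ell$ exactly when $n+1-k\le r\le m-1$. Its column then belongs to time $t=k+\ell$, so $n+1-k=N_0-t$. Of the $m$ entries used at time $t$, exactly $\max(0,m-(N_0-t))$ therefore lie in $a_\ell$, and $\delta_t$ are free. Assign the functions $h_{t,i}$ to the free entries, and set all other $g_{r,j}=1$. A multiple of $Q_\theta$ then tends to the product in (a).

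*The leading coefficient.* Up to a constant, $\Lambda_\theta$ is the minor that omits the last row. Its dominant term matches row $(k,r)$ with column $(m+1)k+r$ and uses $R_{r,k+r}$. For $k=n$ this entry is constant. For $k<n$ it is the entry that row $(k+1,r)$ used above, now evaluated one time step earlier. Hence

$$
\Lambda_0=\prod_{t\ge1}\prod_i h_{t,i}(p(t-1)),
$$

which shares no factor with the product in (a).

*Proof of (b).* Let $\lambda_i:=\varepsilon^{-2j_i}$. Let $\eta$ range over the solutions of the scalar LTI recursion with roots $\lambda_1,\dots,\lambda_n$. The signals $y_r(k)=\eta(k+(r-1)\ell)$ are the solutions of a plant (1) with $b_i=0$. Take the relation

$$
\sum_{i=1}^n\varepsilon^{j_i^2}\,h_i(p(k+j_i-1))\,y_1(k+j_i-1)=u_1(k+L-1).
$$

Eliminate the plant rows, using the modes $\eta(t)=\lambda_i^{t+1}$ as a basis. Up to a nonzero constant, $Q_\theta$ becomes a determinant with rows $k=0,\dots,n$. Its last column is $u_1(k+L-1)$, and its entry in column $i\le n$ is

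$$
\varepsilon^{-2kj_i-j_i^2}\big(h_i(p(k+j_i-1))+O(\varepsilon)\big).
$$

The unique dominant term matches column $i$ with row $i$, which gives (b). When row $n$ is omitted, it matches column $i$ with row $i-1$. Hence $\Lambda_0=\prod_ih_i(p(i+j_i-2))$, which shares no factor with (b). ∎

We can now prove the main result.

**Theorem 1 (Size of PE conditions).** *Let $L>\ell$ and let $\Theta$ be any nonempty open set of plants. Let $M^*$ be the least size of a test of order $L+n$ that is valid on $\Theta$.*

1. *$M^*\ge\ell K$.*
2. *If $L=\ell+1$, then $M^*\le(n+\ell+1)K\le(n_y+2)\,\ell K$. This bound is met by a monomial test that is linear in $u$ and valid on all plants.*
3. *$M^*\ge\binom Ln d^{\,n}$. For fixed dimensions and $L\to\infty$, we have $M^*=O(L^{n+1+\kappa_0})$, where $\kappa_0:=n(n_u+m)(d+1)$.*

*Proof.* For the lower bounds, apply Lemma 1, and then Lemma 2 to $V$, so that $M=|\Gamma|$. In Lemma 5, let each function $h$ tend to any chosen coordinate of $p(t)-p^*(t)$, where $t$ is the time at which it is evaluated. By Corollary 1, $\Gamma$ contains the initial monomial of the limit, and hence all its divisors.

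*1)* Let $\mu$ be a monomial in $p-p^*$ of degree at most $\delta_t$ at each time $t<N_0$. There are $\Pi$ such monomials. The linear forms in $u(0),\dots,u(\ell-1)$ have $\ell n_u$ distinct initial monomials, none of which involves $p$. The first choice of $\beta$ therefore gives $\ell n_u$ elements of $\Gamma$ with scheduling part $\mu$.

Next fix $t<\ell$, so that $\delta_t=m$. Let $\mu$ have degree exactly $m+1$ at time $t$, and at most $\delta_s$ at the other times $s$. The number of such monomials is

$$
\Pi\binom{d+m}{m+1}\Big/\binom{d+m}{m}=\frac{d}{m+1}\,\Pi .
$$

The second choice of $\beta$ gives $n_u$ elements of $\Gamma$ for each of them. All the monomials counted are distinct, so

$$
|\Gamma|\ge\ell n_u\Pi+\ell n_u\frac d{m+1}\Pi=\ell K .
$$

*2)* Here $N=N_0$. Take all monomials allowed by Lemma 3. For each of the $n_uN_0$ input samples there are at most

$$
\Pi\binom{d+m+1}{d}\Big/\binom{d+m}{d}=\Big(1+\frac d{m+1}\Big)\Pi
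$$

of them. Moreover $N_0/\ell=m+1+1/\ell\le m+2$.

*3)* In Lemma 5(b), different choices of $(j_i)$ and of the coordinates give different monomials in $p-p^*$. This gives $\binom Lnd^{\,n}$ elements of $\Gamma$.

For the upper bound, view each of the $2^n$ minors of Lemma 3 as a polynomial in $\theta$. It has degree at most $n+1$ in the $O(L)$ coefficients of the relation, and degree $O(L)$ in the $\kappa_0$ coefficients of the plant. It thus contains $O(L^{n+1+\kappa_0})$ monomials in $\theta$. Their coefficients span a space that contains every $Q$. ∎

### D. Tests of arbitrary order

A longer window carries several shifts of the resultant, and Lemma 4 no longer applies. For plants with many outputs, a different construction still gives an exponential bound.

**Theorem 2 (Arbitrary order).** *Let $L,D\ge1$. Let $\varphi$ be a test of order $N$ and size $M$ that is valid on a nonempty open set of plants. Suppose that $\varphi$ is polynomial of degree at most $D$ in $u$, or that $N\le n+D$. Then*

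$$
M\ge(n_p+1)^{\lfloor(n_y+1)/D\rfloor}.
$$

*Proof.* By Lemma 1 we may assume that $\varphi$ is polynomial in $u$. Padding the window preserves validity, so we may also assume $N>n$.

Call a tuple $h=(h_0,\dots,h_m)$ of affine functions *admissible* if they are nonconstant, pairwise non-proportional, and each has a zero in $\mathbb P$. Admissible tuples form an open set. Consider the recursion

$$
u_1(k+n)=\gamma_k\,u_1(k),\qquad\gamma_k:=\prod_{r=0}^mh_r(p(k+r\ell)).\tag{6}
$$

Call a solution $(u,p)$ of (6) *regular* if no $u_1(t)$ and no $h_r(p(t))$ vanishes.

*Step 1: regular solutions fail.* The feedback $u_1(k)=h_m(p(k))y_m(k)$ is a proper relation. So the test fails whenever a reachable plant in $\Theta$ runs under this feedback. Fix $p$, the other inputs and $\xi$. The maximal minors of the test matrix are then analytic in the plant coefficients, so they vanish for all plants.

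Apply this to the plant

$$
y_1(k+\ell)=h_0(p(k))u_1(k),\qquad y_{r+1}(k+\ell)=h_r(p(k))y_r(k)\quad(1\le r<m).
$$

Its closed loop produces every regular solution of (6). Indeed, we can extend the solution forward and recover $y_m,\dots,y_1$ by division.

*Step 2: one function vanishes on all windows.* Take a regular solution on $[0,k-n-1]$, with $k\ge2n$, whose test matrix has the largest possible rank. Let $0\ne f\in V$ vanish on its windows. By maximality, $f$ vanishes on the windows of every regular extension.

Fix $p$ on $[k,k+N-1]$ such that no $h_r$ vanishes, and vary $p$ on $[k-n,k-1]$. For $0\le j<n$, the sample $u_1(k+j)$ equals $h_0(p(k+j-n))$ times a factor that is nonzero wherever $h_1,\dots,h_m$ are nonzero. Place all $n$ varying samples on $\{h_0=0\}$ and off the other hyperplanes. At this point the map to $(u_1(k),\dots,u_1(k+n-1))$ is a submersion. Nearby regular extensions therefore reach an open set of these values. Since $f$ is polynomial in $u$ and continuous in $p$, it vanishes on every window that satisfies (6).

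*Step 3: the leading coefficient.* Write $f=\sum_\alpha f_\alpha(p)u^\alpha$. Order the monomials lexicographically, with $u_1(0)>u_1(1)>\cdots$, and let $u^\alpha$ be the largest one that occurs. Let $t_1<\dots<t_J$ be the times $t\le N-1-n$ at which $u_1(t)$ divides $u^\alpha$. Either hypothesis gives $J\le D$. We claim that $f_\alpha$ vanishes on each set

$$
\{p\in\mathbb P^N:\ h_{r_i}(p(t_i+r_i\ell))=0\text{ for }1\le i\le J\},\qquad r_1\le\dots\le r_J.\tag{7}
$$

Substitute (6) into $f=0$. Keep the terms that yield the same monomial as $u^\alpha$ in the free input samples, and divide by the image of $u^\alpha$. Consider another kept term $u^{\alpha'}$, and let $t$ be the first time at which its exponent differs from that of $u^\alpha$. It has a smaller power of $u_1(t)$, but the same total degree in each residue class modulo $n$. So it has a larger total degree in $u_1(t+n),u_1(t+2n),\dots$. Consequently $t$ is one of the $t_i$. The quotient contains a positive power of $\gamma_t$, and no $\gamma_s$ with $s<t$.

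The times $t_i+r_i\ell$ are distinct. Take a point of (7) at which no other $h_r(p(t))$ vanishes. Approach it by letting $\gamma_{t_1},\dots,\gamma_{t_J}$ tend to zero one after the other, in this order. Every term except $f_\alpha$ disappears, so $f_\alpha$ vanishes at this point. Such points are dense in (7), which proves the claim. In particular $J\ge1$.

*Step 4: counting.* Let $V_\alpha$ be the space of coefficients of $u^\alpha$ in those elements of $V$ that contain no larger monomial. Then $\dim V_\alpha\le M$, and only finitely many $V_\alpha$ are nonzero.

For each $\alpha$, consider the admissible $h$ for which a nonzero element of $V_\alpha$ vanishes on all the sets (7). They form a relatively closed set, by compactness of the unit sphere of $V_\alpha$. By Step 3, finitely many of these sets cover all admissible tuples. One of them therefore contains a product $O_0\times\dots\times O_m$ of nonempty open sets. Fix its $\alpha$.

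Let $\rho:=\lfloor(m+1)/D\rfloor$, which we may assume positive. For $1\le i\le J$ and $(i-1)\rho\le r<i\rho$, put $s_r:=t_i+r\ell$. These times are distinct. Each $O_r$ contains $d$ functions with a common zero in $\mathbb P$ and independent linear parts. Use these linear parts as coordinates for $p(s_r)$. Apply Lemma 2 to $V_\alpha$, at a point so close to the common zeros that the centred coordinates of $p(s_r)$ still belong to $O_r$.

Suppose that $M<(d+1)^\rho$. For each $i$, consider the monomials that take one coordinate from each $p(s_r)$ with $(i-1)\rho\le r<i\rho$. Together they have $(d+1)^\rho$ divisors, so one of them, say $\mu_i$, is not in $\Gamma$.

Choose the $h_r$ to be the factors of $\mu_1,\dots,\mu_J$, and take any remaining $h_r$ in $O_r$. Some nonzero $g\in V_\alpha$ then vanishes whenever one variable of each $\mu_i$ is set to zero. Hence every monomial in its Taylor series is divisible by some $\mu_i$. This contradicts $\mathrm{in}(g)\in\Gamma$. ∎

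*Remark 1.* Some restriction on order or degree is necessary, by a parameter count in the style of Sontag [12]. The vector $\theta$ has $\kappa:=(L+n)(n_u+m)(d+1)$ entries. Consider sequences of length $(\kappa+1)(L+n)$. By Lemma 3, a non-universal one has $\kappa+1$ disjoint windows on a single hypersurface, drawn from finitely many $\kappa$-parameter algebraic families. Such sequences lie in a semialgebraic set of positive codimension, on which some nonzero polynomial vanishes. That polynomial is a valid test of size one and order $(\kappa+1)(L+n)$. In particular, almost every experiment of this length is universal. The exponential cost in Theorems 1 and 2 is the cost of certifying universality with the tests considered there.

## V. Special cases

### A. One output, or a measured state

For $n_u=n_y=1$ and $L=n+1$, Theorem 1 gives

$$
nK\le M^*\le(2n+1)K,\qquad K=\big(1+\tfrac{n_p}2\big)(n_p+1)^{2n+1}.
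$$

The minimal size is thus known within a factor of three. The corresponding LTI condition has $2n+1$ rows.

A measured state corresponds to $\ell=1$ and $n_y=n$. For $n_p=1$ and $L=2$ we obtain

$$
n_u(n+1)\,(n+2)!\le M^*\le n_u(n+1)(n+2)\,(n+2)!\,.
$$

With a measured state and any $n_p$ and $L$, Theorem 2 shows that a valid test that is affine in the input has at least $(n_p+1)^{n+1}$ rows, whatever its order.

### B. First-order plants

One could abandon rank conditions and try to decide universality directly. We show that this is hard even in the smallest case. The starting point is the known hardness of bilinear and minimum-rank problems, cf. [14].

**Theorem 3 (Hardness).** *Let $n=L=1$ and $\mathbb P=\mathbb R^{n_p}$. Given $n_u$, $n_p$ and a rational sequence $(u,p)$, it is coNP-hard to decide whether the sequence is universal for the set of all plants.*

*Proof.* The plant is $y(k+1)+a(p(k))y(k)=b(p(k))u(k)$, and it is reachable if and only if $b\ne0$. A relation $c(p)y=e(p)u$ is proper if and only if $(c,e)\neq0$.

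Take an instance $w_0,\dots,w_d$, with $d\ge1$, of the NP-complete problem Partition [13]. Consider the following equations in $x,z\in\mathbb R^{d+1}$:

$$
x_iz_j=x_jz_i,\qquad x_iz_i=x_0z_0,\qquad x_0\sum_jw_jz_j=0 .
$$

They have a solution with $x\ne0$ and $z\ne0$ exactly when $\sum_j\pm w_j=0$ for some choice of signs. Write them as $x^\top G_\nu z=0$ for $1\le\nu\le\nu_0$.

Let $\pi_0,\dots,\pi_d$ be the vertices of the standard simplex in $\mathbb R^d$, and let $\bar\pi$ be its barycentre. Split the input as $u=(s,v)\in\mathbb R^{d+1}\times\mathbb R^{\nu_0}$. Write a sample as $[s,v;p]$ and unit vectors as $\mathbf e_i$. For all $i$ and $\nu$, form the words

- (A) $[\mathbf e_i,0;\pi_j]$ for $1\le j\le d$;
- (B) $[0,\mathbf e_\nu;\bar\pi]$;
- (C) $[G_\nu^\top\mathbf e_j,0;\pi_0]\,[0,\mathbf e_\nu;\pi_j]$ for $0\le j\le d$.

For each vertex $\pi$, list all the words with the separator $[0,0;\pi]$ before and after each one. The experiment is the concatenation of these $d+1$ lists, and it has polynomial size. Below, $e^\nu$ denotes the entry of $e$ that multiplies $v_\nu$.

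Suppose that $x,z\ne0$ solve the equations. Set $a=0$ and $y(0)=0$. Define the affine functions $b,c,e$ by their values at the vertices:

$$
b(\pi_0)u=z^\top s,\qquad b(\pi_j)=0\ \ (j\ge1),\qquad c(\pi_j)=x_j,\qquad e(\pi_j)u=\sum_\nu x_j(G_\nu z)_j\,v_\nu .
$$

Then $e^\nu(\bar\pi)=x^\top G_\nu z/(d+1)=0$. The output vanishes except at the second sample of a word (C), where it equals $(G_\nu z)_j$. The relation therefore holds throughout, and the experiment is not universal.

Conversely, suppose that $b\ne0$ and that a relation with $(c,e)\ne0$ holds on the data. The rows of the matrices $G_\nu$ together span $\mathbb R^{d+1}$, so the inputs applied at each vertex span the input space. Hence $c=0$ would force $e=0$. Thus $x_j:=c(\pi_j)$ defines a nonzero vector.

Consider the list of a vertex $\pi$ with $c(\pi)\ne0$. There $y=0$ at every separator, and hence also at the first sample of every word. Let $z^\top$ be the part of $b(\pi_0)$ that multiplies $s$. The words (B) and (C) give

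$$
e^\nu(\bar\pi)=0,\qquad e^\nu(\pi_j)=x_j(G_\nu z)_j .
$$

Summing over $j$ yields $x^\top G_\nu z=0$ for every $\nu$.

If $z=0$, the output vanishes on the whole list, so $b(p)u=0$ at all its samples. The spanning property then gives $b=0$, a contradiction. Hence $z\ne0$, and the instance is solvable. ∎

### C. Numerical example

The example in [2, Sec. V-C] has $n_u=n_y=1$, $n=n_p=2$ and Hankel depth $L=32$. It uses 193 samples. By Theorem 1, a test of order $L+n=34$ that is valid on any neighbourhood of that plant has at least $\binom{32}2\cdot2^2=1984$ rows. No such test accepts an experiment with fewer than 2017 samples.

Now raise the order to $n=10$ and take $L=11$. The matrix $\mathcal H_L(\hat w)$ has 66 rows, and by Remark 1 almost every experiment of length 2667 is universal. Yet every valid test of order 21 needs at least $20\cdot3^{21}>2\cdot10^{11}$ samples.

## VI. Conclusions and future work

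For shifted-affine LPV systems, a PE condition on the input and scheduling alone exists at Willems' order $L+n$. For horizons beyond the lag, its size is necessarily at least exponential in $n$. At $L=\ell+1$, monomials are optimal within a factor $n_y+2$ among all analytic features.

For longer horizons our upper and lower bounds do not match. Theorem 2 is exponential in the number of outputs rather than in $n$, so it says little about single-output plants. We leave open whether those plants require exponentially many input-linear features at every window length.
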